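# A Dichotomy for Efficient Rank Aggregation from Pairwise Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank aggregation algorithms are usually shown to converge to an optimal ranking under a condition on the pairwise preference probabilities, such as the Bradley-Terry-Luce (BTL) condition or the generalized low-noise (GLN) condition of Rajkumar and Agarwal (2014). We determine all conditions on tie-free preferences under which an efficient algorithm can converge. To every tournament we attach an integer $\kappa$, its *wildness*, which is computable in polynomial time. Assuming the non-uniform exponential time hypothesis, a condition allows polynomial time and sample complexity if and only if its majority tournaments satisfy $\kappa=O(\log(n/\gamma))$, where $n$ is the number of items and $\gamma$ is the preference margin. The algorithmic direction is unconditional and covers preferences with linearly many Condorcet cycles. We also show that GLN is exactly acyclicity, and that under this condition $\widetilde O(n/\epsilon^2)$ comparisons give excess error $\epsilon$ in polynomial time, for every sampling distribution and with no margin.

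## 1. Introduction

In rank aggregation from pairwise data, pairs of items are drawn from a distribution $\mu$ and compared according to a matrix $\mathbf P$ of probabilities. One seeks the ranking least likely to disagree with a new comparison. This contains the NP-hard minimum feedback arc set problem, so efficient algorithms need assumptions.

Rajkumar and Agarwal (2014) studied three increasingly general conditions on $\mathbf P$: BTL, low-noise (LN), and GLN. For each, they gave algorithms that converge for every fully supported $\mu$. Their hierarchy raises the question of where it ends. Which conditions on $\mathbf P$ allow *some* efficient algorithm to converge to an optimal ranking?

We answer this question for arbitrary sets of tie-free preference matrices. The answer depends on how the majority tournament decomposes at single vertices. Certain pieces with at most four vertices are harmless, however many there are. The total size $\kappa$ of the remaining pieces determines the complexity. An optimal ranking can be computed in time $2^{O(\kappa)}\mathrm{poly}(n)$. Conversely, on *every* tournament, a choice of $\mu$ encodes vertex cover in any given graph of maximum degree three with $\Omega(\kappa)$ vertices.

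| Condition on $\mathbf P$ | Allows cycles | Efficient convergence | Result |
|---|---|---|---|
| GLN = acyclicity (contains BTL and LN) | No | Yes, from $\widetilde O(n/\epsilon^2)$ samples for every $\mu$ | Theorem 7 |
| Logarithmic wildness (LW) | Yes | Yes | Corollary 10 |
| Any condition that is not LW | Yes | No, under non-uniform ETH | Theorem 12 |

*Figure 1. Summary of results.*

**Related Work.** Consistency under acyclicity was established by Ramaswamy et al. (2013); see also Korba et al. (2017). For cyclic preferences, Rajkumar et al. (2015) studied how to place tournament solution sets at the top. Kenyon-Mathieu and Schudy (2007) gave an approximation scheme that applies to uniform $\mu$, with running time superpolynomial in the inverse accuracy.

The closest work to our dichotomy is that of Chen et al. (2020). They characterized the tournaments on which the minimum feedback arc set equals the maximum cycle packing for all weights, and built these tournaments by gluing small pieces at single vertices. Linear programming solves the ranking problem on their class. Our decompositions resemble theirs and the path decompositions of Fradkin and Seymour (2013). Their theorem describes when one relaxation is exact, whereas ours concerns all algorithms. Our reductions descend from Karp's (1972) reduction from vertex cover, and one case is related to the hardness of skew multicut with two terminal pairs (Kratsch et al., 2015). Those reductions construct a hard digraph. We must find one, of linear size, inside a tournament that we do not choose.

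Near-linear sample bounds for noisy sorting with a margin appear in Mao et al. (2018), and for semi-random instances on arbitrary graphs in Makarychev et al. (2013). Hazan et al. (2012) obtained such bounds without assumptions, but their predictions need not form a ranking. Theorem 7 combines their matrix relaxation with the idea of turning an approximation algorithm into a dominated mixture of solutions (Carr & Vempala, 2002; Hazan et al., 2018).

**Summary and Organization.** Section 2 fixes the model and Section 3 defines wildness. Sections 4 and 5 give algorithms under conditions of increasing generality. Section 6 shows that no further generalization is possible. The proofs follow the references.

## 2. Preliminaries, Notation, and Background

**Setup.** There are $n\ge2$ items. A sample consists of $m$ independent comparisons. Each selects the pair $\{i,j\}$ with probability $\mu_{ij}=\mu_{ji}$, and $j$ wins with probability $P_{ij}=1-P_{ji}$. We set $P_{ii}=0$. The error of a permutation $\sigma$ is
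$$\mathrm{er}[\sigma]=\sum_{i\ne j}\mu_{ij}P_{ij}\,\mathbf 1(\sigma(i)<\sigma(j)).$$
Write $\mathrm{er}^*$ for its minimum and $\widehat{\mathrm{er}}$ for its empirical version. Let
$$\mu_{\min}=\min_{i\neq j}\mu_{ij},\qquad \gamma=\min_{i\ne j}|P_{ij}-\tfrac12|.$$

The majority digraph $T(\mathbf P)$ has an arc $u\to v$ when $P_{vu}>\frac12$. It is a tournament when $\gamma>0$. Given nonnegative arc weights $w$, the *cost* of an order is the total weight of its backward arcs. With $w_{uv}=\mu_{uv}(2P_{vu}-1)$,
$$\mathrm{er}[\sigma]=\mathrm{er}^0+\mathrm{cost}_w(\sigma),\qquad \mathrm{er}^0=\sum_{i<j}\mu_{ij}\min(P_{ij},P_{ji}).\tag{1}$$

**Definition 1 (Tractable condition).** A *condition* is any set $\mathcal P$ of preference matrices with $\gamma>0$, of any sizes. It is *tractable* if there are a randomized algorithm running in time $\mathrm{poly}(n,m)$ and a polynomial $p$ with the following property. For all $\mathbf P\in\mathcal P$, all $\mu$ with $\mu_{\min}>0$, all $\epsilon>0$ and all $m\ge p(n,1/\mu_{\min},1/\gamma,1/\epsilon)$, the output satisfies $\mathrm{er}[\widehat\sigma]\le \mathrm{er}^*+\epsilon$ with probability at least $2/3$.

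**Notation.** We write $X\Rightarrow Y$ if $x\to y$ for all $x\in X$ and $y\in Y$. "Strong" means strongly connected. The strong components of a tournament are linearly ordered by $\Rightarrow$. A path $r_0\to\dots\to r_\ell$ is *induced* if $r_j\to r_i$ whenever $j\ge i+2$. Shortest paths are induced, and any four consecutive vertices of an induced path form a directed 4-cycle.

**Background Results.** We use Menger's theorem and the following facts.

1. A strong tournament on at least four vertices contains a directed 4-cycle (Moon, 1968).
2. A submodular function on a product of three-element or two-element chains can be minimized in polynomial time (Grötschel et al., 1988).
3. In any nonnegatively weighted digraph, an order of cost at most $\rho=O(\log n\log\log n)$ times the minimum can be found in polynomial time (Seymour, 1995; Even et al., 1998).

The *non-uniform exponential time hypothesis* (NETH) states that, for some $c>0$ and all large $k$, circuits deciding 3-SAT on $k$ variables have size at least $2^{ck}$. By sparsification and linear-size reductions, NETH implies the same statement for vertex cover in $k$-vertex graphs of maximum degree three (Impagliazzo et al., 2001; Johnson & Szegedy, 1999). Only Theorem 12 and Corollary 13 use NETH.

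## 3. Properties of the Majority Tournament

**Definition 2 (Chain).** A *chain* of a strong tournament on $V$ is a sequence $\emptyset=L_0\subsetneq L_1\subsetneq\dots\subsetneq L_q=V$ together with *hubs* $h_1,\dots,h_{q-1}$. Its *bags* are $B_1=L_1$ and $B_i=(L_i\setminus L_{i-1})\cup\{h_{i-1}\}$ for $i>1$. We require
$$h_i\in B_i\quad\text{and}\quad L_i\setminus\{h_i\}\Rightarrow V\setminus L_i\qquad(1\le i<q).$$
Consecutive hubs may coincide.

**Definition 3 (Wildness).** A bag $B_i$ is *wild* if it has at least five vertices, or if it has four vertices, $1<i<q$, and $h_i\to h_{i-1}$ is an arc. Other bags are *tame*. The *wildness* $\kappa(T)$ of a strong tournament is the minimum, over chains, of the sum of the sizes of the wild bags. For a general tournament, it is the maximum over strong components.

Call a set $U$ in a strong tournament $T$ *inseparable* if, for every vertex $h$, the set $U\setminus\{h\}$ lies in one strong component of $T-h$.

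**Lemma 4.** *An optimal chain, and hence $\kappa(T)$, can be computed in polynomial time. If $U$ is inseparable and $|U|\ge5$, then $\kappa(T)\ge|U|$.*

For examples, start with the transitive tournament on $v_1,\dots,v_n$.

- Reversing any set of arcs at one item leaves $\kappa=0$: use that item as every hub.
- Reversing any set of arcs $v_i\to v_{i+1}$ also leaves $\kappa=0$: use the items as successive hubs. This can create linearly many disjoint cycles.
- Reversing only $v_1\to v_n$ and $v_2\to v_{n-1}$ makes $\{v_3,\dots,v_{n-2}\}$ inseparable. Thus $\kappa\ge n-4$ for $n\ge9$.

A chain lets us order the bags separately. Let $f(v)$ and $l(v)$ index the first and last bags containing $v$. An arc either lies in exactly one bag, or is a *long* arc $u\to v$ with $l(u)<f(v)$. Given an order $\pi_i$ of each bag, define
$$x_u=\mathbf 1(u\text{ follows }h_{l(u)}\text{ in }\pi_{l(u)}),\qquad y_v=\mathbf 1(v\text{ follows }h_{f(v)-1}\text{ in }\pi_{f(v)}).$$
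For $1<i<q$, let $t_i=1$ if $h_i$ equals or precedes $h_{i-1}$ in $\pi_i$, and let $t_i=0$ otherwise.

**Lemma 5.** *The minimum cost of an order of $V$ equals the minimum over $(\pi_1,\dots,\pi_q)$ of*
$$\Phi=\sum_i\mathrm{cost}_w(\pi_i)+\sum_{u\to v\ \mathrm{long}}w_{uv}\,x_u(1-y_v)\prod_{l(u)<i<f(v)}t_i.\tag{2}$$
*From any $(\pi_1,\dots,\pi_q)$, an order of cost $\Phi$ can be computed in polynomial time.*

## 4. Acyclicity/GLN Condition

In this section we allow $\gamma=0$ and $\mu_{\min}=0$. The GLN condition asks for $\boldsymbol\theta\in\mathbb R^n$ such that $P_{ij}>P_{ji}$ implies $\sum_k\theta_kP_{kj}>\sum_k\theta_kP_{ki}$. Despite its form, it places no restriction on the magnitudes of the preferences.

**Proposition 6.** *$\mathbf P$ satisfies GLN if and only if $T(\mathbf P)$ is acyclic.*

### 4.1. New Algorithm: MaxNorm-RankAggregation

Put $\Lambda=\lceil\log_2n\rceil$ and $X^\sigma_{ij}=\mathbf 1(\sigma(i)<\sigma(j))$. Let $\mathcal K$ consist of the matrices $X\in[0,1]^{n\times n}$ such that

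- $X_{ii}=0$, and $X_{ij}+X_{ji}=1$ for $i\ne j$;
- $X_{ij}=\langle \mathbf a_i,\mathbf b_j\rangle$ for some vectors of squared length at most $\Lambda$.

This convex set has a semidefinite description. We extend $\mathrm{er}$ and $\widehat{\mathrm{er}}$ linearly to it.

> **Algorithm 1: MaxNorm-RankAggregation**
>
> For $\tau=0,\frac1m,\dots,1$:
> 1. Let $c$ be the uniform distribution on ordered pairs.
> 2. For $t=1,\dots,m^2$:
>    - Find $\sigma_t$ minimizing $\langle c,X^\sigma\rangle$ to within a factor $\rho$.
>    - Find $X_t\in\mathcal K$ maximizing $\min\{\tau-\widehat{\mathrm{er}}[X],\ \langle c,X-X^{\sigma_t}/\rho\rangle\}$ to within $1/m$. If its value is below $-1/m$, go to the next $\tau$.
>    - Multiply each $c_{ij}$ by $1+(X^{\sigma_t}/\rho-X_t)_{ij}/m$ and renormalize.
> 3. Output the $\sigma_t$ of least empirical error and stop.

### 4.2. Convergence of MaxNorm-RankAggregation

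**Theorem 7.** *Algorithm 1 runs in polynomial time. For every $(\mu,\mathbf P)$ and $m\ge2$, with probability at least $1-\delta$,*
$$\mathrm{er}[\widehat\sigma]-\mathrm{er}^0\le\rho\,(\mathrm{er}^*-\mathrm{er}^0)+5\rho\zeta,\qquad \zeta=6\Lambda\sqrt{\frac nm}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$
*Under GLN we have $\mathrm{er}^*=\mathrm{er}^0$, so the excess error is at most $5\rho\zeta$. Conversely, for $m\ge n$, every algorithm has expected excess error at least $\frac1{16}\sqrt{\lfloor n/2\rfloor/m}$ on some GLN instance.*

Thus $\widetilde O(n/\epsilon^2)$ comparisons suffice, and this is optimal up to logarithmic factors.

## 5. Logarithmic Wildness (LW) Condition

**Definition 8 (LW condition).** A condition $\mathcal P$ is *LW* if there is a constant $C$ such that $\kappa(T(\mathbf P))\le C\log(n/\gamma)$ for every $\mathbf P\in\mathcal P$.

The tie-free BTL, LN and GLN conditions are all LW, with $\kappa=0$.

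### 5.1. New Algorithm: Chain-RankAggregation

**Theorem 9.** *For any tournament $T$ with nonnegative rational arc weights, an order of minimum cost can be computed in time $2^{O(\kappa(T))}$ times a polynomial in the input length.*

The proof enumerates the states of the wild bags. It then uses dynamic programming over the bags with $t_i=0$, and submodular minimization between consecutive such bags.

> **Algorithm 2: Chain-RankAggregation**
> 1. Form the empirical majority digraph $\widehat T$. Weight $u\to v$ by the number of wins of $u$ over $v$ minus the number of wins of $v$ over $u$.
> 2. If $\widehat T$ is a tournament and $2^{\kappa(\widehat T)}\le m$, output the order given by Theorem 9. Otherwise output any order.

### 5.2. Convergence of Chain-RankAggregation

**Corollary 10.** *Algorithm 2 runs in time $\mathrm{poly}(n,m)$. If*
$$m\ge\max\left(2^{\kappa(T(\mathbf P))},\ \frac{\ln(n^2/\delta)}{2\mu_{\min}\gamma^2},\ \frac{2(n\ln n+\ln(2/\delta))}{\epsilon^2}\right),$$
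*then $\mathrm{er}[\widehat\sigma]\le\mathrm{er}^*+\epsilon$ with probability at least $1-\delta$. In particular, every LW condition is tractable.*

Taking $\epsilon$ below the gap between the two smallest values of $\mathrm{er}$ gives exact recovery of an optimal ranking.

## 6. Necessity of the LW Condition

The following unconditional theorem is the main step. Write $\mathrm{vc}(G)$ for the size of a minimum vertex cover of $G$.

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $T$ be any tournament on $n$ vertices, and let $G$ be any graph of maximum degree at most three on at most $c\,\kappa(T)$ vertices. There are weights in $\{0,1,n^2\}$ on the arcs of $T$, and an integer $K$, such that the minimum cost of an order is $K+\mathrm{vc}(G)$. Given advice of length $\mathrm{poly}(n)$ that depends only on $T$, the weights and $K$ can be computed from $G$ in time $\mathrm{poly}(n)$.*

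Together with Corollary 10, it gives our main result.

**Theorem 12 (Dichotomy).** *Assume NETH. A condition is tractable if and only if it is LW.*

In particular, under NETH, Algorithm 2 converges efficiently under every condition under which any algorithm does.

The dichotomy also explains the special role of GLN. To *clone* a vertex is to add a new vertex having the same arcs to and from all the other vertices. The arc between the two copies may have either direction.

**Corollary 13.** *Assume NETH. Let $\mathcal T$ be a class of tournaments in which every vertex of every member can be cloned without leaving the class. The condition $T(\mathbf P)\in\mathcal T$ is tractable if and only if it implies GLN.*

## 7. Conclusion

Under NETH, the hierarchy of conditions for efficient rank aggregation ends at logarithmic wildness. For conditions on the majority tournament that allow items to be duplicated, it ends at GLN, where nearly linearly many comparisons suffice. The dichotomy concerns tie-free conditions on $\mathbf P$, and allows sample sizes polynomial in $1/\mu_{\min}$ and $1/\gamma$. Removing these two parameters from Corollary 10, as Theorem 7 does for GLN, remains open.

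# Supplementary Material

## Proof of Lemma 4

Given $h_i$, the set $L_i\setminus\{h_i\}$ is a union of the first few strong components of $T-h_i$. So there are $O(n^2)$ possible pairs $(L_i,h_i)$. Two consecutive pairs determine a bag and whether it is wild. An optimal chain is therefore a shortest path in a graph of polynomial size.

If $l(u)<f(v)$, then $u$ and $v$ lie in different strong components of $T-h_{l(u)}$. Hence the intervals $[f(u),l(u)]$, $u\in U$, intersect pairwise, and so have a common point. The corresponding bag contains $U$. ∎

## Proof of Lemma 5

Restrict an order of $V$ to each bag. If a long arc $u\to v$ is charged in (2), then
$$v\prec h_{f(v)-1}\preceq\dots\preceq h_{l(u)}\prec u,$$
so the arc is backward. Thus $\Phi$ is at most the cost of the order.

Conversely, given the $\pi_i$, we build orders $\sigma_i$ of $L_i$, starting with $\sigma_1=\pi_1$. Write $\sigma_i=(A,h_i,A')$ and $\pi_{i+1}=(D,h_i,D')$, and put
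$$\sigma_{i+1}=(A,D,h_i,A',D').$$
This extends both orders.

We claim that, for $i<q$, a vertex $u\in L_i\setminus\{h_i\}$ lies in $A'$ exactly when $x_u\prod_{l(u)<j\le i}t_j=1$. For $l(u)=i$ this is the definition of $x_u$. For the inductive step, $u$ follows $h_{i+1}$ in $\sigma_{i+1}$ exactly when $u\in A'$ and $h_{i+1}\in D\cup\{h_i\}$. The latter condition says $t_{i+1}=1$, which proves the claim.

A long arc $u\to v$ with $f(v)=i+1$ is backward exactly when $u\in A'$ and $v\in D$. By the claim, this is exactly when it is charged in (2). Hence $\sigma_q$ has cost $\Phi$. ∎

## Proof of Proposition 6

Under GLN, the scores $\mathbf P^\top\boldsymbol\theta$ strictly decrease along arcs, so there is no cycle.

Conversely, let $\mathbf s$ be any score vector that strictly decreases along arcs. Let $J$ be the all-ones matrix and $A=(\mathbf P-\mathbf P^\top)/2$. Then $\mathbf P^\top=J/2-(I/2+A)$. Since $A$ is skew-symmetric, $I/2+A$ is invertible. For $\boldsymbol\theta=-(I/2+A)^{-1}\mathbf s$, the vector $\mathbf P^\top\boldsymbol\theta$ equals $\mathbf s$ plus a constant vector. ∎

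## Proof of Theorem 7

**The relaxation.** Write each $\sigma(i)-1$ with $\Lambda$ bits, and take orthonormal vectors $e_s$ indexed by binary strings. Let $\mathbf a_i$ be the sum of the $e_s$ for which $s0$ is a prefix of $\sigma(i)-1$. Define $\mathbf b_i$ likewise with $s1$. Then $\langle\mathbf a_i,\mathbf b_j\rangle=X^\sigma_{ij}$, so $X^\sigma\in\mathcal K$.

The convex hull of the $X^\sigma$ contains a ball of radius $1/\mathrm{poly}(n)$ in the affine hull of $\mathcal K$. The ellipsoid method therefore finds each $X_t$ in polynomial time, with $O(\log nm)$-bit entries.

**Uniform convergence.** We follow Srebro and Shraibman (2005). Let $(i_k,j_k)$ be the loser and winner of comparison $k$, and let $\xi_k$ be independent uniform signs. Symmetrization, Grothendieck's inequality with constant $1.79$, and the finite-class maximal inequality give
$$\mathbf E\sup_{X\in\mathcal K}|\widehat{\mathrm{er}}[X]-\mathrm{er}[X]|\le\frac{3.58\,\Lambda}{m}\,\mathbf E\max_{s,s'\in\{\pm1\}^n}\sum_k\xi_ks_{i_k}s'_{j_k}\le\frac{3.58\,\Lambda}{m}\sqrt{4mn\ln2}.$$
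This is at most $6\Lambda\sqrt{n/m}$. By McDiarmid's inequality, the supremum is at most $\zeta$ with probability at least $1-\delta$. Assume this event.

**The output.** When $\tau=\min_\sigma\widehat{\mathrm{er}}[\sigma]$, an empirical minimizer has nonnegative value in every round. So the algorithm stops at this $\tau$ or earlier. For the final $\tau$, the average $\bar X$ of the $X_t$ satisfies $\widehat{\mathrm{er}}[\bar X]\le\tau+1/m$. Hence $\mathrm{er}[\bar X]\le\mathrm{er}^*+2\zeta+1/m$.

The gains $g_t=X^{\sigma_t}/\rho-X_t$ have entries in $[-1,1]$, and $\langle c_t,g_t\rangle\le1/m$, where $c_t$ is the distribution in round $t$. The multiplicative weights bound (Arora et al., 2012) with step $1/m$ and $m^2$ rounds gives, for every pair,
$$\sum_t(g_t)_{ij}\le\sum_t\langle c_t,g_t\rangle+m+m\ln n^2.$$
Thus the average of the $X^{\sigma_t}$ is entrywise at most $\rho(\bar X+(2+2\ln n)/m)$.

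As in (1), $\mathrm{er}[X]-\mathrm{er}^0=\sum_{u\to v}w_{uv}X_{vu}$ on $\mathcal K$. The weights are nonnegative and sum to at most 1. So some $t$ satisfies
$$\mathrm{er}[\sigma_t]-\mathrm{er}^0\le\rho\Big(\mathrm{er}^*-\mathrm{er}^0+2\zeta+\frac{3+2\ln n}{m}\Big)\le\rho(\mathrm{er}^*-\mathrm{er}^0+3\zeta).$$
Selecting by empirical error adds at most $2\zeta$.

**The lower bound.** Let $\mu$ be uniform on $k=\lfloor n/2\rfloor$ disjoint pairs. Give them probabilities $\frac12\pm g$ with independent uniform signs, where $g=\frac18\sqrt{k/m}$, and complete $\mathbf P$ acyclically. Changing one sign changes the sample law by Kullback-Leibler divergence at most $16g^2m/k=1/4$. By Pinsker's inequality, each pair is misordered with probability at least $1/4$. Each misordered pair costs $2g/k$, so the expected excess is at least $g/2$. ∎

## Proof of Theorem 9

Strong components can be ordered separately, so assume that $T$ is strong. Take an optimal chain. We minimize (2).

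The *state* of a bag records the order of its hubs and the position of every other vertex relative to them. It determines the variables $x,y,t$ defined by that bag. A bag $B$ has at most $2\cdot3^{|B|}$ states. The cheapest order with a given state can be found in $2^{O(|B|)}$ steps by dynamic programming over subsets. We enumerate the $2^{O(\kappa)}$ joint states of the wild bags, and treat them as fixed from now on.

Call $i$ a *break* if $i\in\{1,q\}$ or $t_i=0$. A long arc $u\to v$ can be charged only if $i\le l(u)<f(v)\le j$ for consecutive breaks $i<j$. So $\Phi$ is a sum of the internal costs of the breaks and one term for each pair of consecutive breaks. Tame bags have a bounded number of states. A shortest-path computation over pairs (break, state) therefore reduces the problem to polynomially many instances of the following task: given the states of bags $i<j$, minimize the term between them, subject to $t_{i+1}=\dots=t_{j-1}=1$.

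Give each non-hub vertex $v$ of an intermediate tame bag a level $\lambda_v$. The level is 0 if $v$ precedes the hubs, 1 if it lies between them, and 2 if it follows them. Level 1 is absent when the hubs coincide. Then
$$x_v=\mathbf 1(\lambda_v\ge1),\qquad y_v=\mathbf 1(\lambda_v=2),$$
and all other relevant $x$ and $y$ variables are fixed. Each long-arc term $w_{uv}x_u(1-y_v)$ is submodular in $\lambda$. Inside a bag, arcs at hubs contribute constants or functions of one level, which are modular. It remains to treat arcs between non-hub vertices of one tame bag $B_k$.

*Equal hubs.* There are at most three non-hub vertices, on two levels. If they are acyclic, their cost is a directed cut function, which is submodular. Otherwise they form a triangle; let $w_0$ be its least weight. Every nonconstant assignment has exactly one arc from level 2 to level 0, and every constant assignment costs $w_0$. So the cost is $w_0$ plus the cut function of the weights reduced by $w_0$. This is again submodular.

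*Distinct hubs.* Only the case of two non-hub vertices $u\to v$ matters. Tameness then gives $h_{k-1}\to h_k$. Replace the term $w_{uv}\mathbf 1(\lambda_u>\lambda_v)$ by the submodular upper bound $w_{uv}(\lambda_u-\lambda_v)_+$. The two differ only at $(\lambda_u,\lambda_v)=(2,0)$.

In that state the hubs are adjacent in $\pi_k$. Swapping them makes their arc forward, sets $t_k=0$, lowers $x_{h_{k-1}}$ and raises $y_{h_k}$. Nothing else changes, so $\Phi$ does not increase. Hence a global minimizer with the most breaks never uses this state, and the replacement preserves the overall minimum.

Each task is now a submodular minimization. Lemma 5 converts the best solution into an optimal order. ∎

## Proof of Corollary 10

The running time follows from Lemma 4, Theorem 9 and the test $2^{\kappa(\widehat T)}\le m$.

By the Chernoff bound, the empirical majority on $\{i,j\}$ is wrong or tied with probability at most
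$$\Big(1-\mu_{ij}\big(\sqrt{P_{ij}}-\sqrt{P_{ji}}\big)^2\Big)^m\le e^{-2m\mu_{\min}\gamma^2}.$$
Thus $\widehat T=T(\mathbf P)$ with probability at least $1-\delta/2$. On this event the output minimizes $\widehat{\mathrm{er}}$, by the empirical version of (1). By Hoeffding's inequality, the probability that some empirical minimizer has excess error above $\epsilon$ is at most $n!\,e^{-m\epsilon^2/2}\le\delta/2$. ∎

## Proof of Theorem 11

We first define a structure, called a board, that encodes vertex cover (Lemmas 14–16). We then find a board when there is a large inseparable set (Lemma 17), and when there is none (Lemmas 18–20). Throughout, $T$ is strong, and "large" means larger than an absolute constant.

**Additional notation.** Arcs of weight $n^2$ are *rigid* and arcs of weight 1 are *unit* arcs. A *skeleton* consists of the following parts, on disjoint sets of vertices. All the listed arcs are rigid.

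- A path $R=r_0\dots r_\ell$ from $b=r_0$ to $a=r_\ell$, with $\ell\ge1$.
- *Side paths*, each from a vertex $b'$ to a vertex $a'$ (possibly $a'=b'$), together with the arc $a'\to b$.
- *In-helpers*, each with one arc from a vertex of $R$.
- *Out-helpers*, each with one arc to a vertex of $R-b$.

Its *standard order* lists the side paths and then $R$. In-helpers come directly after their vertex of $R$, and out-helpers directly before it. A vertex $z\notin R$ is *spanned* if $a\to z\to b$.

A *switch* has at most three private vertices, which are spanned and lie outside the skeleton. They include an *entry* $u$ and an *exit* $v$. There are three kinds.

- **Ear switch** (base cost 0). The arc $u\to v$ is a unit arc. For some $i<i'$, a rigid arc enters $u$ from $r_i$ or from an in-helper of $r_i$. Another goes from $v$ to $r_{i'}$ or to an out-helper of $r_{i'}$.
- **Triangle switch** (base cost 1). For some $i<i'$, the unit arcs are $u\to v\to p\to u$ and $u\to r_{i'}$. The rigid arcs are $r_i\to u$ and $a\to p$.
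- **Cycle switch** (base cost 1). For some side path from $b'$ to $a'$, the unit arcs are $a'\to u\to p\to v\to b'$ and $a\to v$. The rigid arc is $p\to b$.

**Lemma 14.** *Consider a switch of base cost $c_0$, and orders in which its rigid arcs and those of the skeleton are forward.*

1. *Its cost is at least $c_0$. If $a\prec u$ or $v\prec b$, its cost is at least $c_0+1$.*
2. *(On.) Its private vertices can be inserted into the standard order at cost $c_0$.*
3. *(Off.) They can be placed in a front group containing $v$ and a back group containing $u$, before and after the whole skeleton, at cost $c_0+1$.*

*Proof.* *Ear switch.* The rigid arcs force $b\prec u$ and $v\prec a$. Either event in part 1 then makes $u\to v$ backward. For part 2, put $u,v$ directly after $r_i$ and its in-helpers. For part 3, use the groups $(v)$ and $(u)$.

*Triangle switch.* One arc of the triangle is backward. If $a\prec u$, then so is $u\to r_{i'}$. If $v\prec b$, then $u\to v$ is backward, and so is an arc of $p\to u\to r_{i'}$, because $a\prec p$. For part 2, put $u$ directly after $r_i$, and put $v,p$ last. For part 3, use $(v)$ and $(p,u)$.

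*Cycle switch.* One arc of $a'\to u\to p\to v\to b'$ is backward. If $v\prec b$, then so is $a\to v$. If $a\prec u$, then $u\to p$ is backward, and so is an arc of $a\to v\to b'$. For part 2, put $u,p$ directly before $b$, and put $v$ last. For part 3, use $(p,v)$ and $(u)$. ∎

Consider $s$ switches on a common skeleton, with disjoint sets of private vertices. Two switches $g,g'$ are *linked* if at least $s/100$ spanned vertices $z$ outside the skeleton satisfy $v_g\to z\to u_{g'}$ or $v_{g'}\to z\to u_g$. The switches form a *board of size $s$* if each is linked to all but at most $s/4$ of the others.

**Lemma 15.** *Given a board of size $s$, the weights and the integer $K$ of Theorem 11 can be computed in polynomial time for every $G$ of maximum degree at most three on $k\le s/500$ vertices.*

*Proof.* Greedily assign distinct switches to the vertices of $G$, so that adjacent vertices receive linked switches. Each step excludes at most $3s/4+k<s$ choices.

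For each edge $e$, choose a spanned vertex $z_e$ outside the skeleton with $v_g\to z_e\to u_{g'}$, where $g,g'$ are the ends of $e$ in a suitable order. Since $3k+3k/2<s/100$, we can choose the $z_e$ to be distinct and outside the assigned switches.

Use the weights of the skeleton and of the assigned switches. Make $v_g\to z_e\to u_{g'}$ rigid, and make $a\to z_e\to b$ unit arcs. All other arcs get weight 0. Let $K$ be $|E(G)|$ plus the sum of the base costs of the assigned switches.

Given a vertex cover $Q$, turn its switches off and the others on. List, in order:

1. the front groups;
2. the $z_e$ whose tail switch $g$ is off;
3. the skeleton, with the on switches inserted;
4. the remaining $z_e$, whose head switches are necessarily off;
5. the back groups.

Unused vertices go anywhere. All rigid arcs are forward and each $z_e$ costs 1. The total cost is $K+|Q|$.

This cost is less than $n^2$, so an optimal order has no backward rigid arc. In such an order, let $Q$ be the set of switches that exceed their base cost. Each $z_e$ costs at least 1. If neither end of $e$ is in $Q$, then Lemma 14 gives
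$$b\prec v_g\prec z_e\prec u_{g'}\prec a,$$
and $z_e$ costs 2. So the total is at least $K+|Q|$ plus the number of edges not covered by $Q$. This is at least $K+\mathrm{vc}(G)$. ∎

**Lemma 16.** *Suppose that $s$ switches on a common skeleton, with disjoint private vertices, are divided into ordered clusters of at most $s/100$ switches. Suppose also that the private vertices of each cluster have arcs to all private vertices of later clusters. Then the switches form a board.*

*Proof.* List the switches cluster by cluster. If two are more than $s/10$ places apart, at least $s/10-2s/100$ switches lie in clusters strictly between them. Each of these supplies a vertex $z$. So each switch is linked to all but at most $s/5$ others. ∎

**Lemma 17.** *If $U$ is a large inseparable set, then $T$ contains a board of size $\Omega(|U|)$.*

*Proof.* Starting from $U$, twice select a vertex of maximum out-degree in the current set and pass to its out-neighborhood in that set. Then do the same twice with in-degrees. This gives disjoint sets $A_0,B_0,W\subseteq U$ with
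$$|A_0|=|B_0|=2,\qquad |W|\ge|U|/16-1,\qquad A_0\Rightarrow W\cup B_0,\qquad W\Rightarrow B_0.$$
For each $b\in B_0$ and $a\in A_0$, Menger's theorem gives two internally disjoint paths from $b$ to $a$. Shortcut each of these eight paths until it is induced.

*Case 1: some path has at least $|U|/200$ vertices.* Take its partner as $R$. All vertices of the long path, except the first two and last two, are spanned. Cut these into runs of four, leaving one vertex between successive runs. Each run is a 4-cycle, and hence a cycle switch with a one-vertex side path. Later runs have arcs to all earlier runs. Lemma 16 applies with singleton clusters, listed in reverse order.

*Case 2: all eight paths are shorter.* Their union has fewer than $|U|/25$ vertices. No single vertex meets all paths from $B_0$ to $A_0$ in this union. So the union contains disjoint paths from $b_1$ to $a_1$ and from $b_2$ to $a_2$, where $B_0=\{b_1,b_2\}$ and $A_0=\{a_1,a_2\}$. Join them by the arc $a_1\to b_2$ to form $R$, and delete $R$ from $W$. At least $|U|/50$ vertices remain, all spanned. Every arc $u\to v$ in $W$ is an ear switch, through $a_1\to u$ and $v\to b_2$.

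For the rest of the proof, out-neighborhoods $N^+$ and out-degrees $d$ are taken within $W$. Sort $W$ by $d$ and divide it into consecutive pairs. At most $|W|/4$ pairs have degrees differing by 4 or more. Use the other $s=\Omega(|U|)$ pairs as switches.

Put $D(x,y)=|N^+(x)\setminus N^+(y)|$. At least $D(x,y)-1$ vertices $z$ satisfy $x\to z\to y$, and
$$D(x,y)-D(y,x)=d(x)-d(y).$$
Let $\tau=s/100+1$. If $g$ and $g'$ are not linked, then $D(v_g,u_{g'})\le\tau$ and $D(v_{g'},u_g)\le\tau$. The second inequality gives $d(u_{g'})\le d(v_g)+\tau+6$. The first then gives $D(u_{g'},v_g)\le2\tau+6$.

For fixed $x$ and $\tau'$, at most $4\tau'+2$ vertices $y\ne x$ satisfy both $D(x,y)\le\tau'$ and $D(y,x)\le\tau'$. Indeed, suppose $j$ of them lie in $N^+(x)$. One has at least $(j-1)/2$ in-neighbors among these $j$, all counted by $D(x,y)$. Hence $j\le2\tau'+1$. The same argument with out-neighbors and $D(y,x)$ handles those outside $N^+(x)$.

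Taking $x=v_g$ and $\tau'=2\tau+6$, each switch is linked to all but $8\tau+26\le s/4$ others. ∎

For the next three lemmas, let $\iota$ be the maximum size of an inseparable set. Choose $a$ of maximum out-degree and $b$ of minimum out-degree, and let $R=r_0\dots r_\ell$ be a shortest path from $b$ to $a$. Let $N_1\Rightarrow\dots\Rightarrow N_t$ be the strong components of $T-R$. Let $F$ be the set of vertices outside $R$ that are not spanned.

**Lemma 18.** *We have $|F|\le2\iota$, and $|N_j|\le\iota+6$ for every $j$.*

*Proof.* We may assume that $T$ has more than one vertex. Let $X$ be a smallest nonempty set with at most one in-neighbor outside it. Then $X\neq V$, so it has exactly one such in-neighbor $h$. Put $Y=V\setminus(X\cup\{h\})$, so that $X\Rightarrow Y$. Every vertex of $X$ has in-degree at most $|X|$. Hence so does $a$.

We claim that $X$ is inseparable. Otherwise some $V\setminus\{h'\}$ has a partition $X'\Rightarrow Y'$ with both parts meeting $X$. Take $y\in X\cap Y'$. Since $\{y\}\Rightarrow Y$, no vertex of $Y$ lies in $X'$. Thus $X'\subseteq(X\cup\{h\})\setminus\{y\}$, and minimality of $|X|$ forces equality. It follows that $h'\in Y$. All in-neighbors of $X\cap X'$ now lie in
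$$(X\cup\{h\})\cap(X'\cup\{h'\})=X'.$$
So the smaller nonempty set $X\cap X'$ has no outside in-neighbor other than $h$, a contradiction.

The in-degree of $a$ is therefore at most $\iota$. By symmetry, so is the out-degree of $b$. This gives $|F|\le2\iota$.

At most six vertices of a tournament have in-degree or out-degree at most 1. We show that $N_j$ without these vertices is inseparable. Suppose that a partition $X'\Rightarrow Y'$ of $V\setminus\{h'\}$ splits this set. Since $N_j$ is strong, $h'\in N_j$, so $R$ avoids $h'$.

The set $X'$ contains a vertex of in-degree at least 2, so $|X'|\ge2$. Some vertex of $X'$ thus has out-degree greater than $|Y'|$, while no vertex of $Y'$ does. Hence $a\in X'$. Symmetrically, $b\in Y'$. But then $R$ goes from $Y'$ to $X'$ while avoiding $h'$, which is impossible. ∎

For $0\le j\le t$, define
$$\alpha_j=\min\{i: r_i\text{ has an arc into }N_1\cup\dots\cup N_j\},$$
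$$\beta_j=\max\{i: r_i\text{ has an arc from }N_{j+1}\cup\dots\cup N_t\},$$
with default values $\alpha_j=\ell$ and $\beta_j=0$. Both sequences are nonincreasing. Call $j$ *open* if $\alpha_j<\beta_j$, and *closed* otherwise. The indices $0$ and $t$ are closed.

A component $N_j$ is *big* if it has at least four vertices. It is an *eared triangle* if it has three vertices, an arc from some $r_i$, and an arc to some $r_{i'}$ with $i<i'$. Let $M$ be the total size of the big components, plus the number of eared triangles, plus the number of open indices.

**Lemma 19.** *$\kappa(T)\le30M$.*

*Proof.* To a pair $(j,i)$ associate the set $L=N_1\cup\dots\cup N_j\cup\{r_i,\dots,r_\ell\}$ and the hub $r_i$. Since $R$ is induced, $L\setminus\{r_i\}\Rightarrow V\setminus L$ whenever $\beta_j\le i\le\alpha_j$.

We build a chain from $(0,\ell)$ to $(t,0)$. At a closed index $j$, lower $i$ one step at a time to $\beta_j$. These steps create bags of size two. Then, if $j'$ is the next closed index, move to $(j',\min(\beta_j,\alpha_{j'}))$. Writing $Z=N_{j+1}\cup\dots\cup N_{j'}$, this move creates a bag of size
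$$|Z|+1+(\beta_j-\alpha_{j'})_+.$$

Any vertex of $N_1\cup\dots\cup N_k$ reaches any vertex of $N_k\cup\dots\cup N_t$ by a path with at most $\max(2,|N_k|)$ vertices. Since $R$ is shortest,
$$\beta_{k-1}-\alpha_k\le\max(2,|N_k|)+1\le3|N_k|.$$
The indices strictly between $j$ and $j'$ are open, so
$$\beta_j-\alpha_{j'}=\sum_{k=j+1}^{j'}(\beta_{k-1}-\alpha_k)+\sum_{k=j+1}^{j'-1}(\alpha_k-\beta_k)\le3|Z|.$$
The bag therefore has at most $5|Z|$ vertices.

Suppose next that $j'=j+1$ and that $Z$ is not big. Then $Z$ is a single vertex or a triangle. If $\beta_j\le\alpha_{j'}$, the bag is $Z$ plus one hub, and is tame. Otherwise
$$\beta_{j'}\le\alpha_{j'}<\beta_j\le\alpha_j,$$
so both $\alpha_{j'}$ and $\beta_j$ are attained by arcs at $Z$. If $Z$ is a triangle, it is eared. If $Z$ is a single vertex, then $\beta_j-\alpha_{j'}\le2$. In that case the bag either has three vertices, or has four vertices with earlier hub $r_{i+2}$ and later hub $r_i$. Since $r_i\to r_{i+2}$ is not an arc, the bag is tame.

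So every component in a wild bag is big, or is an eared triangle, or is adjacent to an open index. The total size of these components is at most $6M$. The wild bags have total size at most $30M$. ∎

**Lemma 20.** *There are at least $5^{-4}(M/100-3|F|)$ switches on a common skeleton, with disjoint private vertices, that form ordered clusters of size at most $\iota+6$. The private vertices of each cluster have arcs to all those of later clusters.*

*Proof.* We list candidate switches and then remove conflicts.

*Big components.* Let $N_j$ have $\nu\ge4$ vertices, of which $\phi$ lie in $F$. We find at least $\nu/100-\phi$ compatible cycle switches inside it. We may assume $\phi<\nu/100$. If $\nu\le100$, then $\phi=0$, and one 4-cycle suffices.

If $\nu>100$, choose $a'$ of maximum out-degree among the spanned vertices of $N_j$. Then choose $b'$ of maximum in-degree among its spanned out-neighbors in $N_j$. At least $(0.99\nu-3)/4\ge0.24\nu$ spanned vertices $z\in N_j$ satisfy $a'\to z\to b'$. Take a shortest path from $b'$ to $a'$ in $N_j$.

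- If it has at least $\nu/10$ vertices, it contains at least $\nu/100$ disjoint 4-cycles. At most $\phi$ of them meet $F$.
- Otherwise use it as a side path. At least $0.14\nu$ of the vertices $z$ avoid it. Divide these into triples. Each triple contains a path $u\to p\to v$, and so gives a cycle switch.

*Eared triangles.* Let $r_i\to x$ and $y\to r_{i'}$, with $i<i'$ and $x,y$ in the triangle. If $x=y$, we have a triangle switch. If $x\to y$, we have an ear switch. Otherwise $x\to p\to y$ for the third vertex $p$. This is an ear switch with entry $p$, exit $y$ and in-helper $x$.

*Open indices.* For open $j$, let the vertices $x\in N_1\cup\dots\cup N_j$ and $y\in N_{j+1}\cup\dots\cup N_t$ attain $\alpha_j$ and $\beta_j$. If $x\in N_j$, put $u=x$. Otherwise choose any $u\in N_j$ and use $x$ as an in-helper. Choose $v\in N_{j+1}$ symmetrically from $y$. This gives an ear switch.

Discard the candidates of the last two types that have a private vertex in $F$. Each vertex of $F$ accounts for at most one loss in its own component and two at the adjacent indices. So at least $M/100-3|F|$ candidates remain.

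Give each component independently one of five roles, uniformly at random: *own*, *left*, *right*, *in* or *out*. Keep the candidates inside a big component or an eared triangle if its role is *own*. Keep the candidate at an open index $j$ if $N_j$ is *left*, $N_{j+1}$ is *right*, and the components of its in-helper and out-helper, where present, are *in* and *out*. Each requirement involves at most four distinct components. Hence some assignment keeps at least a $5^{-4}$ fraction of the candidates.

The roles make the private vertices disjoint from each other and from the skeleton. They also ensure that no skeleton vertex has two different uses. An in-helper shared by several switches is attached to its first in-neighbor on $R$ in each of them, and a shared out-helper to its last out-neighbor.

Form one cluster for each component with role *own* that has switches, and one for each retained open index. These occupy disjoint intervals of $N_1,\dots,N_t$, which gives the required arcs. Lemma 18 bounds their sizes. ∎

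*Proof of Theorem 11.* Work in a strong component of maximum wildness $\kappa$, and give all other arcs weight 0. By decreasing $c$, we may assume that $\kappa$ is large. Let $\eta>0$ be a sufficiently small absolute constant.

If $\iota\ge\eta\kappa$, Lemma 17 gives a board of size $\Omega(\kappa)$. Otherwise Lemmas 18–20 give
$$s\ge5^{-4}\Big(\frac{\kappa}{3000}-6\eta\kappa\Big)=\Omega(\kappa)$$
switches, in clusters of size at most $\eta\kappa+6\le s/100$. By Lemma 16, they form a board. In either case, take the board as the advice and apply Lemma 15. ∎

## Proof of Theorem 12

Every LW condition is tractable by Corollary 10. Suppose that $\mathcal P$ is tractable but not LW. Then it contains a sequence of matrices along which $k=\lfloor c\,\kappa(T(\mathbf P))\rfloor$ tends to infinity and $n/\gamma=2^{o(k)}$. Fix one of these matrices.

Given a $k$-vertex graph $G$ of maximum degree at most three, compute $w$ and $K$ by Theorem 11. For each arc $u\to v$ of $T(\mathbf P)$, set
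$$\mu_{uv}=\frac{w_{uv}+n^{-2}}{Z\,(2P_{vu}-1)},$$
where $Z$ normalizes $\mu$. Both $Z$ and $1/\mu_{\min}$ are at most $\mathrm{poly}(n/\gamma)$. By (1), every order satisfies
$$0\le Z(\mathrm{er}[\sigma]-\mathrm{er}^0)-\mathrm{cost}_w(\sigma)<\tfrac12.$$
Costs under $w$ are integers. So any order of excess error at most $\epsilon=1/(2Z)$ has cost exactly $K+\mathrm{vc}(G)$.

The assumed algorithm finds such an order with probability at least $2/3$, using $\mathrm{poly}(n/\gamma)$ samples and time. Hardwire the board and $O(\log(n/\gamma))$ bits of each entry of $\mathbf P$. A circuit can then simulate the sample to within total variation $1/10$.

Repeat the algorithm $O(k^2)$ times and keep the cheapest order. The failure probability falls below $2^{-k^2}$, so one choice of the random bits works for every $G$. We obtain circuits of size $\mathrm{poly}(n/\gamma)=2^{o(k)}$ for vertex cover, for infinitely many $k$. This contradicts NETH. ∎

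## Proof of Corollary 13

If every member of $\mathcal T$ is transitive, the condition implies GLN by Proposition 6, and is tractable by Corollary 10.

Otherwise some member contains a directed triangle, so the condition does not imply GLN. Clone each vertex of the triangle until it has $s\ge2$ copies. The $3s$ copies form an inseparable set in a tournament with $n=3s+O(1)$ vertices. By Lemma 4, its wildness is at least $3s$. Give every arc winning probability $3/4$, so that $\gamma=1/4$. These matrices show that the condition is not LW, and Theorem 12 applies. ∎
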